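# ONE INPUT IS ENOUGH: A CENTRAL LIMIT THEOREM FOR THE FULL GRADIENT SPECTRUM OF RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-norm of a vector transported through a saturating recurrent neural network (RNN) was recently shown to obey a Central Limit Theorem (CLT) with positive variance. That theorem requires i.i.d. inputs and at least as many input channels as hidden units. We remove both restrictions. For every analytic saturating activation, and under an explicit condition that almost all weights satisfy, a single scalar input locally controls the hidden state and all entries of the long-term Jacobian at once. From this we derive a joint CLT for all log singular values, with positive definite covariance and a simple Lyapunov spectrum. We also obtain Berry–Esseen bounds, of order $m^{-1/2}$ under a third moment, for each singular value and for the backpropagated loss gradient. The inputs may be hidden Markov, Gaussian autoregressive, or an arbitrary bounded sequence observed in noise. The earlier theorem is a special case.

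## 1 Introduction

Backpropagation through $m$ steps of a recurrent network multiplies the error signal by the transpose of the Jacobian $J_{t\to t+m}=\partial h_{t+m}/\partial h_t$. For a vanilla RNN with a saturating activation and a fixed unit vector $v$, Anonymous (2026, Theorem 4.1 and Proposition 4.2) proved that

$$\frac{\log\|J_{t\to t+m}v\|-\lambda_1m}{\sqrt m}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma>0. \tag{1}$$

A regularizer that sets the top Lyapunov exponent $\lambda_1$ to zero, such as gradient flossing (Engelken, 2023), therefore leaves fluctuations of size $e^{\pm\sigma\sqrt m}$. This is called the *diffusive floor*.

The proof of (1) needs i.i.d. inputs whose dimension $d_u$ is at least the hidden dimension $d$. In the main benchmark of that paper, however, 128 units read one correlated stream of pixels, and both restrictions are left as open problems. The dimension restriction is central to the argument. With a full-rank input, each activation slope can be set independently in one step. With a scalar input, the $d$ slopes move along a single curve.

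We show that the missing directions are recovered over several steps. Units that receive the input with different gains can be separated by Lie brackets, and the recurrent weights then spread this control to the whole Jacobian.

**Contributions.**

(i) **Control of the Jacobian by one input.** The map from inputs to the pair (state, Jacobian) attains its full rank $d+d^2$ for every $d_u\ge1$ (Theorem 3.1). The hypothesis can be read directly from the weights.

(ii) **A CLT for the whole spectrum under dependent inputs.** The log singular values are jointly asymptotically Gaussian. Their covariance grows linearly in every direction, and so do all gaps between them (Theorem 4.1). Stationarity is not required.

(iii) **Rates for the backward pass.** We prove Berry–Esseen bounds that cover $J^\top v'$, where the error vector $v'$ may depend on the terminal state. Equation (1) concerns a fixed forward vector and has no rate.

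(iv) **Sharpness and a data-independent horizon.** Our connectivity condition is necessary (Proposition 4.2). In the presence of input noise, the floor holds uniformly over all data streams with a given bound (Corollary 4.3).

### 1.1 Related work

**Controllability of recurrent networks.** Albertini & Dai Pra (1995) studied forward accessibility of the hidden state, and Sontag & Sussmann (1997) proved its controllability in continuous time. Our condition on the input weights comes from this literature. The new point is control of the state together with its Jacobian, without any linear independence hypothesis on the activation. We use the discrete-time Lie-algebraic method of Jakubczyk & Sontag (1990). Controllability of linearized dynamics has been applied to Lyapunov exponents of other systems by Bedrossian et al. (2022) and Blumenthal et al. (2023).

**Products of random matrices.** For i.i.d. factors, CLTs are due to Tutubalin (1965), Le Page (1982), Goldsheid & Guivarc'h (1996) and Benoist & Quint (2016). Barrientos & Malicet (2026) replace irreducibility by simplicity of the top exponent. Bougerol (1988) treats Markov factors under irreducibility hypotheses. For non-stationary factors, Gorodetski et al. (2024) prove a CLT in $\mathrm{SL}_2(\mathbb R)$, Hafouta (2025) obtains rates for positive matrices, and Bednarski et al. (2025) prove singular value gaps under absolutely continuous matrix noise. These results assume independence, positivity or non-degeneracy of the factors. None of these is given when the factors depend on a nonlinear state driven by scalar noise. Once Theorem 3.1 supplies non-degeneracy, our probabilistic tools are classical: Tutubalin's use of the chain on flags, splitting (Nummelin, 1978), and the method of Nagaev (1957) in a sequential form (cf. Dolgopyat & Hafouta, 2021).

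## 2 Setup

Let $W\in\mathbb R^{d\times d}$, $U\in\mathbb R^{d\times d_u}$, $b\in\mathbb R^d$ and $h_0\in\mathcal X:=[-1,1]^d$. The network and its Jacobians are

$$h_t=\phi(a_t),\quad a_t=Wh_{t-1}+Uu_t+b,\quad J_t=D(a_t)W,\quad J_{t\to t+m}=J_{t+m}\cdots J_{t+1},$$

where $D(a)=\operatorname{diag}(\phi'(a))$.

For $g\in\mathrm{GL}_d:=\mathrm{GL}_d(\mathbb R)$, let $\Lambda(g)=(\log\sigma_1(g),\dots,\log\sigma_d(g))$ list the log singular values in decreasing order. A *flag* $\xi=[Q]$ is an orthogonal matrix up to the signs of its columns. If $gQ=Q'R$ is the QR factorization with positive diagonal, put

$$g\xi=[Q'],\qquad r(g,\xi)=(\log R_{11},\dots,\log R_{dd}).$$

Thus $r(J_{t\to t+m},\xi)/m$ is the usual QR estimate of the Lyapunov spectrum. We say that a measure *dominates* another if it is at least as large on every measurable set.

**Standing assumptions.**

**Assumption 1 (Inputs).** There is a process $z_t$ in a standard Borel space such that the law of $(u_t,z_t)$ given the past depends only on $t$ and $z_{t-1}$. For some measurable $V\ge1$, $\gamma\in(0,1)$, $K<\infty$ and integer $p\ge0$:

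(a) $\mathbb EV(z_0)\le K$ and $\mathbb E[V(z_t)\mid z_{t-1}=z]\le\gamma V(z)+K$.

(b) For every $R$, $n$ and bounded Borel $\mathcal U\subset(\mathbb R^{d_u})^n$, there are $c>0$ and probability measures $\nu_t$ with the following property. Given $z_t=z$ with $V(z)\le R$, the law of
$$\big((u_{t+1},\dots,u_{t+n}),\ (u_{t+n+1},\dots,u_{t+n+p},z_{t+n+p})\big)$$
dominates $c\,\mathrm{Leb}|_{\mathcal U}\otimes\nu_t$.

The inputs are *homogeneous* if the transition law does not depend on $t$.

**Assumption 2 (Activation).** $\phi:\mathbb R\to(-1,1)$ is a $C^2$ bijection with $0<\phi'\le1$. If $\operatorname{rank}U<d$, it is also real-analytic.

**Assumption 3 (Weights).** $W$ is invertible and *primitive*, meaning that some power of the matrix $(|W_{ij}|)$ has only positive entries. The rows of $U$ satisfy $U_i\ne0$ and $U_i\ne\pm U_j$ for $i\ne j$.

**Assumption 4 (Moments).** For some $\epsilon\in(0,1]$ and all $t$, $z$, $i$ and $h\in\mathcal X$,
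$$\mathbb E\big[\,|\log\phi'((Wh+Uu_t+b)_i)|^{2+\epsilon}\,V(z_t)\mid z_{t-1}=z\big]\le KV(z).$$

Assumption 3 holds for Lebesgue-almost every $(W,U)$, whatever $d_u\ge1$ is. The hypotheses of (1) imply Assumptions 1–4 with $z_t$ constant and $V\equiv1$. In particular, a dense $W$ is primitive, and linearly independent rows are non-zero and distinct up to sign.

**Examples.** Suppose $|\log\phi'(a)|\le C(1+|a|)^q$, which holds for $\tanh$ with $q=1$. Let $\eta_t$ be i.i.d. noise with a positive, lower semicontinuous density and a moment of order $3q$. The following inputs satisfy Assumptions 1 and 4 with $\epsilon=1$.

- **Arbitrary data in noise:** $u_t=x_t+\eta_t$ for a bounded deterministic sequence $x_t$. Take $z_t$ constant, $V\equiv1$ and $p=0$. The constants depend on $(x_t)$ only through its bound.
- **Hidden Markov inputs:** $u_t=f(z_t)+\eta_t$, where $f$ is bounded and $z_t$ is an independent chain whose $p$-step kernel dominates a fixed non-zero measure. Take $V\equiv1$.
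- **Stable Gaussian AR($p$) inputs**, with non-degenerate innovations and a fixed or Gaussian start. Let $z_t$ hold the last $p$ inputs. Choose a norm in which the companion matrix has norm at most $\rho\in(0,1)$, and take $V(z)=e^{|z|}$. The drift and moment bounds follow from $\mathbb E[e^{|z_t|/\rho}\mid z_{t-1}=z]\le CV(z)$.

In each case, (b) holds because the relevant densities are bounded below on compact sets.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the network and on the constants in the assumptions.

## 3 Controllability of the gradient cocycle

Write $\Psi_n(x;u_1,\dots,u_n)=(h_n,J_{0\to n})$ for the network started at $h_0=x$.

**Theorem 3.1 (One input controls the state and its Jacobian).** *Under Assumptions 2 and 3, for every $x\in\mathbb R^d$ there are $n$ and an input sequence at which the derivative of $\Psi_n(x;\cdot)$ has rank $d+d^2$.*

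The theorem lets us extract independent, absolutely continuous factors from the Jacobian product.

**Proposition 3.2 (Independent factors).** *Under Assumptions 1–3 there is a compactly supported probability measure $\mu$ on $\mathrm{GL}_d$ with bounded density such that, on an extension of the probability space,*
$$J_{t\to t+m}=B_NG_NB_{N-1}\cdots B_1G_1B_0. \tag{2}$$
*Conditionally on $(N,B_0,\dots,B_N,h_{t+m})$, the $G_j$ are i.i.d. with law $\mu$. Moreover, $\mathbb E(1-x)^N\le Ce^{-cxm}$ for all $x\in[0,1]$.*

**Proof strategy.** The maximal rank of $\Psi_n$ is eventually constant in $n$. From then on, the vector fields whose lifts are tangent to the reachable sets form a Lie algebra that is stable under pullback by the network. This algebra contains two fields that act on each unit separately. Because the input gains differ, their brackets can move one unit while fixing all the others to first order. This gives control of the diagonal matrices, and primitivity gives the rest. Finally, one large input sends every state near the same corner of $\mathcal X$, which makes the construction uniform in the initial state. The proofs are in Appendix B.

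## 4 Beyond full-rank inputs: the diffusive floor of the whole spectrum

### 4.1 Central Limit Theorem for the gradient spectrum

Write $J=J_{t\to t+m}$. An *observable of index $i$* is either $\Lambda_i(J)$ or $r_i(J,\xi)$ for a fixed flag $\xi$. For $i=1$ we also allow

$$\log\|Jv\|,\qquad \log\|J^\top v'\|,\qquad \log|\langle v',Jv\rangle|.$$

Here $v$ is a fixed unit vector, and $v'$ is a unit vector that may depend measurably on $h_{t+m}$. For a terminal loss $\mathcal L$ with non-vanishing gradient, this includes $\log(\|\partial\mathcal L/\partial h_t\|/\|\partial\mathcal L/\partial h_{t+m}\|)$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1 (CLT for the gradient spectrum).** *Let Assumptions 1–4 hold, with any $d_u\ge1$. There are a constant $m_0$, deterministic vectors $M_{t,m}$ and deterministic symmetric matrices $\Sigma_{t,m}$ such that the following hold for all $h_0\in\mathcal X$, $t\ge0$ and $m\ge m_0$.*

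*(i) **Floor and gaps.** $cmI\preceq\Sigma_{t,m}\preceq CmI$, and $(M_{t,m})_i-(M_{t,m})_{i+1}\ge cm$ for $i<d$.*

*(ii) **Joint limit.** As $m\to\infty$,*
$$\Sigma_{t,m}^{-1/2}\big(\Lambda(J)-M_{t,m}\big)\xrightarrow{d}\mathcal N(0,I).$$
*The same holds with $r(J,\xi)$ in place of $\Lambda(J)$.*

*(iii) **Rate.** Every observable $Z$ of index $i$ satisfies*
$$\sup_y\left|\mathbb P\left(\frac{Z-(M_{t,m})_i}{\sqrt{(\Sigma_{t,m})_{ii}}}\le y\right)-\Phi(y)\right|\le Cm^{-\epsilon/2}.$$

*(iv) **Homogeneous inputs.** If the inputs are homogeneous, one can take $M_{t,m}=m\lambda$ and $\Sigma_{t,m}=m\Sigma$, where $\lambda_1>\dots>\lambda_d$ and $\Sigma$ is positive definite. Moreover, $\Lambda(J)/m\to\lambda$ almost surely.*

Taking $Z=\log\|Jv\|$ recovers (1) with $\sigma^2=\Sigma_{11}$. Part (iv) also shows that the flossing objective $\sum_{i\le k}\lambda_i^2$ is strictly positive whenever $k\ge2$.

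**Proof strategy.** Each factor $G_j$ in (2) damps the characteristic function of $r(J,\xi)$ in every direction, which gives the floor. A perturbation argument for the chain on flags gives the Gaussian approximation. Every observable is close in $L^1$ to a coordinate of $r(J,\xi)$ on the event $N\ge1$, and the scalar parts of the $G_j$ transfer the rate. The gaps follow because an ordered pair whose difference fluctuates on the scale $\sqrt m$ must have well separated means. The proof is in Appendix C.

### 4.2 Sharpness and the usable horizon

**Proposition 4.2 (Role of the weight conditions).** *(a) If $W$ is invertible but not primitive, then for no input process do the conclusions of Theorem 4.1(iii)–(iv) hold. (b) The condition $U_i\ne\pm U_j$ cannot be dropped, even for dense $W$.*

**Corollary 4.3 (A floor for arbitrary data).** *Let Assumptions 2 and 3 hold, with $\phi$ and $\eta_t$ as in the Examples. Let $u_t=x_t+\eta_t$, where $(x_t)$ is any random process that is independent of the noise and satisfies $\|x_t\|\le K$. Then, for every observable $Z$, every $\kappa\ge2$ and every $m\ge1$,*
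$$\sup_y\ \mathbb P(|Z-y|\le\log\kappa)\le\frac{C\log\kappa}{\sqrt m},$$
*where $C$ does not depend on the law of $(x_t)$.*

Hence the gradient gain can lie in $[\kappa^{-1},\kappa]$ with probability at least $1-\alpha$ only if $m\le(C\log\kappa)^2/(1-\alpha)^2$. This bound on the usable horizon is non-asymptotic. It requires no mixing or stationarity of the data.

## 5 Discussion

**Implications.** The diffusive floor is present with a single noisy input channel. It affects the whole spectrum: no non-zero linear combination of the log singular values escapes it.

**Limitations and open problems.** The constants are not explicit and may be poor for large $d$ or weak noise. Assumption 1 excludes noiseless discrete data. Anonymous (2026, Remark D.2) expects (1) to extend under multi-step controllability of the state. Our explicit condition covers almost all weights, but it leaves open the controllable networks whose input rows vanish or coincide up to sign. Non-analytic activations with $\operatorname{rank}U<d$, and gated cells, also remain open.

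## A Background

**Flags.** Flags form a compact manifold on which $\mathrm{GL}_d$ acts smoothly and transitively. Put $|g|_*=\max(\log\|g\|,\log\|g^{-1}\|)$, which is non-negative and subadditive. We use the standard relations

$$r(g'g,\xi)=r(g',g\xi)+r(g,\xi),\qquad |r_i(g,\xi)|\le|g|_*,\qquad|\Lambda_i(g'g)-\Lambda_i(g)|\le|g'|_*.$$

If $\xi$ has columns $q_1,\dots,q_d$, then

$$\sum_{i\le k}r_i(g,\xi)=\log\|gq_1\wedge\dots\wedge gq_k\|\le\sum_{i\le k}\Lambda_i(g). \tag{3}$$

If $g$ has real eigenvalues of distinct moduli, then $g^n\xi$ converges to a fixed flag, locally uniformly on a dense open set of $\xi$. This is the convergence of orthogonal iteration.

**Lemma A.1 (Submersions).** *Let $\Psi(x,u)$ be a $C^1$ map between manifolds, with $u$ in a Euclidean open set and $\partial_u\Psi(x_0,u_0)$ onto. Let $\mathcal U$ be a neighborhood of $u_0$. There are neighborhoods $\mathcal N$ of $x_0$ and $\mathcal N'$ of $\Psi(x_0,u_0)$, and $c>0$, such that for each $x\in\mathcal N$:*

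- *every point of $\mathcal N'$ equals $\Psi(x,u)$ for some $u\in\mathcal U$ at which $\partial_u\Psi$ is onto;*
- *the image of $\mathrm{Leb}|_{\mathcal U}$ under $\Psi(x,\cdot)$ dominates $c\,\mathrm{vol}|_{\mathcal N'}$.*

*Proof.* In charts, choose a linear map $\pi$ such that $\partial_u(\Psi,\pi u)$ is invertible at $(x_0,u_0)$. The map $(x,u)\mapsto(x,\Psi,\pi u)$ is then a diffeomorphism, with bounded Jacobian, from a small neighborhood onto a product $\mathcal N\times\mathcal N'\times\mathcal N''$. Change variables in $u$ and integrate over $\mathcal N''$. □

**Theorem A.2 (Hairer & Mattingly, 2011, Theorem 1.3).** *Let a Markov kernel satisfy $PV\le\gamma V+K'$ with $\gamma\in(0,1)$. Suppose $P(w,\cdot)\ge\delta\nu$ on $\{V\le R\}$, where $\delta>0$, $\nu$ is a probability measure and $R>2K'/(1-\gamma)$. There are $\vartheta_0>0$ and $\bar\alpha<1$, depending only on $(\gamma,K',R,\delta)$, such that*
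$$\|(\pi-\tilde\pi)P\|\le\bar\alpha\|\pi-\tilde\pi\|,\qquad\text{where }\|\pi\|:=\int(1+\vartheta_0V)\,d|\pi|,$$
*for all probability measures $\pi,\tilde\pi$.*

By scaling, the bound holds for real measures of mass zero. It extends to complex ones through $|z|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{is}z)|\,ds$.

**Esseen's inequality (Feller, 1971, XVI.3).** Let a real random variable have characteristic function $\chi$, and let a Gaussian with the same mean and variance $v$ have characteristic function $\chi_0$. For every $\tau_0>0$, their distribution functions differ by at most
$$C\int_{-\tau_0}^{\tau_0}\frac{|\chi-\chi_0|}{|\tau|}\,d\tau+\frac{C}{\tau_0\sqrt v}.$$

## B Deferred proofs for Section 3

Appendix B.1 contains two algebraic lemmas, and Appendix B.2 uses them to prove Theorem 3.1. Appendix B.3 converts the theorem into a minorization, and Appendix B.4 derives Proposition 3.2.

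### B.1 Separating the units

The first lemma combines a Goursat-type argument with the order-of-vanishing argument behind Lie's classification of vector fields on the line.

**Lemma B.1 (Separation).** *Let $\psi:\mathbb R\to(0,\infty)$ be real-analytic with $\int1/\psi<\infty$. Let $\beta,\omega\in\mathbb R^d$, where the $|\beta_j|$ are non-zero and distinct, and suppose $\omega_i\ne0$. Let $\mathfrak L$ be the Lie algebra generated by*
$$\sum_j\beta_j\partial_j\qquad\text{and}\qquad\sum_j\omega_j\psi(a_j)\partial_j.$$
*For every $\bar a\in\mathbb R^d$ and smooth $f$, some element of $\mathfrak L$ has the same value and first derivative at $\bar a$ as $f(a_i)\partial_i$.*

*Proof.* On the $j$-th axis use the coordinate $x$ given by $a_j=\bar a_j+\beta_jx$. Elements of $\mathfrak L$ become tuples $Z=(Z_1,\dots,Z_d)$ of analytic functions of $x$, with componentwise bracket $[f,g]=fg'-f'g$. The generators are $\mathbf 1=(1,\dots,1)$ and $y$, where
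$$y_j(x)=(\omega_j/\beta_j)\,\psi(\bar a_j+\beta_jx).$$
Since $[\mathbf 1,Z]=Z'$, the algebra is closed under $\partial=d/dx$.

*Step 1: for $j\ne i$, no polynomial $P$ satisfies $Z_i=P(\partial)Z_j$ for all $Z\in\mathfrak L$.* Suppose $P$ does. Taking $Z=\mathbf 1$ gives $P(0)=1$, and taking $Z=y$ gives $\omega_j\ne0$. Put $\varrho=\beta_i/\beta_j$ and $s=\omega_i/\omega_j$. Both are non-zero, and $|\varrho|\ne1$.

If $P$ is constant, then $y_i=y_j$. Hence $\psi\circ T$ is a constant multiple of $\psi$ for an affine map $T$ of slope $\varrho$. Evaluating at the fixed point of $T$ shows that the multiple is 1. Iterating whichever of $T^{\pm1}$ contracts shows that $\psi$ is constant, which contradicts $\int1/\psi<\infty$.

Now let $\deg P=k\ge1$. The map $P(\partial)$ is a Lie homomorphism from $\mathfrak l_j:=\{Z_j:Z\in\mathfrak L\}$ to $\mathfrak l_i$. Suppose a non-zero element of $\mathfrak l_j$ vanishes at 0 to order greater than $k$. By differentiating it we get $g\in\mathfrak l_j$ of order exactly $k+1$. Then $[g',g]$ has order at least $2k>k$, so
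$$0=\big(P(\partial)[g',g]\big)(0)=[P(\partial)g',P(\partial)g](0)=\big(P(\partial)g'\big)(0)^2\ne0.$$
Thus the orders of vanishing in $\mathfrak l_j\setminus\{0\}$ have a maximum $n$. If $g$ has order $n\ge1$, then $[g',g]$ has order exactly $2n-2$. Therefore $n\le2$ and $\dim\mathfrak l_j\le3$.

Let $\mathfrak l$ be the Lie algebra generated by $1$ and $\psi$. The map $f\mapsto\beta_j^{-1}f(\bar a_j+\beta_jx)$ is an isomorphism $\mathfrak l\to\mathfrak l_j$, and likewise for $i$. Through these maps, $P(\partial)$ becomes an endomorphism $\Theta$ of $\mathfrak l$ with
$$\Theta1=\varrho,\qquad\Theta\psi=s\psi,\qquad\text{and hence}\qquad\Theta\psi^{(n)}=s\varrho^n\psi^{(n)}\quad(n\ge0).$$
These eigenvalues are distinct and $\dim\mathfrak l\le3$, so $\psi'''=0$. By positivity and integrability, $\psi$ is a quadratic with discriminant $\Delta\ne0$. Apply $\Theta$ to the identity $[\psi,\psi']=-\psi''\psi-\Delta$, in which $\psi''$ is a non-zero constant. Comparing the coefficients of $\psi$ and $1$ gives $s^2\varrho=s$ and $s^2\varrho=\varrho$. Hence $|\varrho|=1$, a contradiction.

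*Step 2: silencing one unit.* For a set $A$ of indices other than $i$, let $K_A$ consist of the formal power series $f$ with the following property. For every $n$, some $Z\in\mathfrak L$ satisfies
$$Z_i\equiv f\quad\text{and}\quad Z_j\equiv0\ \ (j\in A)\pmod{x^n}.$$
Each $K_A$ is a vector space stable under $\partial$ and $[y_i,\cdot]$, and $[K_A,K_B]\subset K_{A\cup B}$. To check these statements modulo $x^n$, use approximations modulo $x^{n+1}$.

We claim that $K_{\{j\}}\ne0$. Let $I$ be the set of polynomials $P$ for which some polynomial $Q$ satisfies $P(\partial)Z_i=Q(\partial)Z_j$ for all $Z\in\mathfrak L$. This is an ideal, and $1\notin I$ by Step 1. Since $I$ is principal, some non-zero power series $f$ solves $P(\partial)f=0$ for all $P\in I$.

Suppose $f\notin K_{\{j\}}$. For some $n$, a linear functional on pairs of series modulo $x^n$ then separates $(f,0)$ from all the pairs $(Z_i,Z_j)$. That is, there are polynomials $P,Q$ with
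$$(P(\partial)Z_i)(0)=(Q(\partial)Z_j)(0)\ \text{ for all }Z\in\mathfrak L,\qquad(P(\partial)f)(0)\ne0.$$
Apply the first identity to all derivatives of $Z$. Analyticity gives $P\in I$, a contradiction.

*Step 3: silencing all other units.* No $K_A$ is one-dimensional. Indeed, a generator $f$ would satisfy $f'=kf$ and $[y_i,f]=k'f$ for constants $k,k'$. Then $y_i'=ky_i-k'$, so $\psi$ would be monotone, which contradicts $\int1/\psi<\infty$.

Two non-zero series commute only if they are proportional. Hence $K_A\ne0$ and $K_B\ne0$ imply $K_{A\cup B}\ne0$. As $1\in K_\emptyset$, induction shows that $K_*:=K_{\{j:\,j\ne i\}}$ has dimension at least two.

Suppose a non-trivial relation $k_0f(0)+k_1f'(0)=0$ held on $K_*$. Applying it to all derivatives would give $k_0f+k_1f'=0$ on $K_*$, and so $\dim K_*\le1$. Therefore $f\mapsto(f(0),f'(0))$ maps $K_*$ onto $\mathbb R^2$. Taking $n=2$ in the definition of $K_*$ proves the lemma. □

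For a set $S$ of indices, write $\mathbb R^S$ for the corresponding coordinate subspace.

**Lemma B.2 (From diagonal matrices to all matrices).** *Let $W$ be invertible and primitive, and let $\mathfrak g\subset\mathbb R^{d\times d}$ be a Lie algebra containing the diagonal matrices. Then $\mathfrak g$ is invariant under conjugation by invertible diagonal matrices. If also $W^{-1}\mathfrak gW\subset\mathfrak g$, then $\mathfrak g=\mathbb R^{d\times d}$.*

*Proof.* The off-diagonal matrix units $E_{jk}$ have distinct non-zero weights under brackets with diagonal matrices. So $\mathfrak g$ is spanned by the matrix units it contains, which gives the first claim.

Fix $k$ and let $S_0=\{j:E_{jk}\in\mathfrak g\}$, which contains $k$. Since $[E_{lj},E_{jk}]=E_{lk}$ for $l\ne k$, the space $\mathbb R^{S_0}$ is $\mathfrak g$-invariant. Every invariant subspace is a coordinate subspace, and $W$ maps invariant subspaces to invariant subspaces. Hence $W^n\mathbb R^{S_0}=\mathbb R^{S_n}$ with $|S_n|=|S_0|$. If $j\in S_n$ and $W_{lj}\ne0$, then $l\in S_{n+1}$. By primitivity $|S_n|=d$ for some $n$, so $|S_0|=d$. □

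### B.2 Proof of Theorem 3.1

By Assumption 3, any $u^\circ$ outside finitely many hyperplanes gives a vector $\beta=Uu^\circ$ whose entries have distinct non-zero absolute values. Assume first that $\phi$ is analytic, and put $\psi=1/\phi'$. It suffices to use inputs $\tau_1u^\circ,\dots,\tau_nu^\circ$ with $\tau\in\mathbb R^n$.

*Step 1: the rank stabilizes.* Define
$$F(a)=W\phi(a)+b,\qquad\hat F(a,A)=(F(a),WD(a)A).$$
The map $\hat F$ is a local diffeomorphism of $\mathbb R^d\times\mathrm{GL}_d$. Let $\mathcal E_n(\tau)=(a_n,\partial a_n/\partial h_0)$, so that
$$\mathcal E_{n+1}(\tau,\tau')=\hat F(\mathcal E_n(\tau))+(\tau'\beta,0).$$
We obtain $\Psi_n$ from $\mathcal E_n$ through the local diffeomorphism $(a,A)\mapsto(\phi(a),D(a)A)$. It is therefore enough to show that some $\mathcal E_n$ attains full rank.

Let $T_n(\tau)$ be the image of $d\mathcal E_n(\tau)$, and let $\mathcal O_n$ be the non-empty open set on which its dimension is maximal. Since $T_{n+1}(\tau,0)\supset d\hat F\,T_n(\tau)$, the maximal dimension is non-decreasing in $n$. It is thus constant for $n\ge n_0$, and
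$$(\tau,0)\in\mathcal O_{n+1},\qquad T_{n+1}(\tau,0)=d\hat F\,T_n(\tau)\qquad(n\ge n_0,\ \tau\in\mathcal O_n). \tag{4}$$

*Step 2: admissible fields.* The lift of a smooth vector field $Z$ on $\mathbb R^d$ is $\hat Z(a,A)=(Z(a),dZ(a)A)$. By the chain rule, lifting preserves brackets, and it sends the pullback $F^*Z=(dF)^{-1}Z\circ F$ to $\hat F^*\hat Z$.

Call $Z$ *admissible* if $\hat Z(\mathcal E_n(\tau))\in T_n(\tau)$ for all $n\ge n_0$ and $\tau\in\mathcal O_n$. We record four properties.

1. Admissible fields form a Lie algebra. By the constant rank theorem, $\mathcal E_n$ maps a small neighborhood of $\tau\in\mathcal O_n$ onto a submanifold with tangent spaces $T_n$. Fields tangent to a submanifold are closed under brackets.
2. The constant field $\beta$ is admissible, since its lift is $\partial\mathcal E_n/\partial\tau_n$.
3. If $Z$ is admissible, so is $F^*Z$, by (4).
4. If at each point $Z$ has the same value and first derivative as some admissible field, then $Z$ is admissible.

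*Step 3: every unit is controlled.* Let $S$ be the set of $i$ for which all fields $f(a_i)\partial_i$ are admissible. If a constant field $w$ is admissible, so is
$$F^*w=\sum_j(W^{-1}w)_j\,\psi(a_j)\,\partial_j.$$
Lemma B.1 and properties 1, 2 and 4 then give $W^{-1}w\in\mathbb R^S$. Taking $w=\beta$ shows that $S\ne\emptyset$. Taking $w=e_i$ for $i\in S$ shows that $W^{-1}\mathbb R^S\subset\mathbb R^S$, and hence $W\mathbb R^S=\mathbb R^S$. By primitivity, $S=\{1,\dots,d\}$.

*Step 4: every matrix direction is controlled.* Put
$$\mathfrak g_a=\{dZ(a):Z\text{ admissible},\ Z(a)=0\}.$$
This is a Lie algebra, and it contains the diagonal matrices by Step 3. Property 3 gives
$$D(a)^{-1}W^{-1}\mathfrak g_{F(a)}WD(a)\subset\mathfrak g_a.$$
By the first claim of Lemma B.2, $W^{-1}\mathfrak g_{F(a)}W\subset\mathfrak g_a$. The second claim therefore applies to $\bigcap_a\mathfrak g_a$, so every $\mathfrak g_a$ equals $\mathbb R^{d\times d}$. All constant fields are admissible too. Hence $T_n(\tau)$ is the whole tangent space for $n\ge n_0$ and $\tau\in\mathcal O_n$.

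*The case $\phi\in C^2$ and $\operatorname{rank}U=d$.* Consider the polynomial map $\Pi_n(D_1,\dots,D_n)=D_nW\cdots D_1W$ on diagonal matrices. The analytic case, applied to $\tanh$, shows that some $\Pi_n$ is a submersion somewhere. It is then a submersion on a dense open set.

Since $\phi''\ne0$ on some interval, the map $(a_1,\dots,a_n)\mapsto\Pi_n(D(a_1),\dots,D(a_n))$ is also a submersion somewhere. So is
$$(a_1,\dots,a_{n+1})\mapsto\big(\phi(a_{n+1}),\,D(a_{n+1})W\Pi_n\big).$$
Finally, the map from inputs to pre-activations is a surjective submersion because $U$ is onto. □

### B.3 A minorization for blocks

**Lemma B.3 (Reset and return).** *There are $\ell\ge1$, a bounded Borel set $\mathcal U\subset(\mathbb R^{d_u})^\ell$, a ball $\mathcal B\subset\mathcal X$ and a ball $O$ with compact closure in $\mathrm{GL}_d$ such that:*

*(a) from every $h_0\in\mathcal X$, $\mathrm{Leb}\{u\in\mathcal U:h_\ell\in\mathcal B\}\ge c$;*

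*(b) from every $h_0\in\mathcal B$, the image of $\mathrm{Leb}|_{\mathcal U}$ under $\Psi_\ell(h_0;\cdot)$ dominates $c\,\mathrm{Leb}|_{\mathcal B\times O}$.*

*Proof.* Apply Theorem 3.1 at the corner $x^*=\operatorname{sign}\beta$. Let $(y,g)$ be the value of $\Psi_n$ at the resulting inputs, and take $\mathcal N\ni x^*$ and $\mathcal N'\ni(y,g)$ from Lemma A.1.

As $s\to\infty$, $\phi(Wx+s\beta+b)\to x^*$ uniformly in $x\in\mathcal X$. So there is a ball of inputs that send all of $\mathcal X$ into $\mathcal N$ in one step. With $\ell=n+1$, this gives (a) for any ball $\mathcal B$ centered at $y$.

Starting from $y$, one such input enters $\mathcal N$. By Lemma A.1, $n$ further inputs return exactly to $y$ with surjective derivative. The first step only multiplies the Jacobian on the right by an invertible matrix. Hence $\Psi_\ell(y;\cdot)$ is a submersion at inputs for which $h_\ell=y$. A second use of Lemma A.1 gives (b) for small $\mathcal B$ and $O$. Take $\mathcal U$ to contain both sets of inputs. □

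Let $\mu$ be the law of $e^\zeta g'$, where $g'$ is uniform on a smaller ball concentric with $O$, and $\zeta$ is independent and uniform on a short symmetric interval. For a short enough interval, $\mu$ has a bounded density supported in $O$. This density is bounded below on some open ball $O_1$.

**Lemma B.4 (Mixing of flags).** *There are $k\ge1$ and a probability measure $\nu$ on flags such that, for $G_j$ i.i.d. with law $\mu$, the law of $G_k\cdots G_1\xi$ dominates $c\nu$ for every $\xi$.*

*Proof.* Choose $g\in O_1$ with distinct complex eigenvalues whose arguments are rational multiples of $\pi$. Some power $g^q$ is diagonalizable over $\mathbb R$. The set of products of $q$ elements of $O_1$ is open and contains $g^q$. It therefore contains a matrix $g_0$ with real eigenvalues of distinct moduli.

Let $\xi^+$ be the attracting flag of $g_0$. By Lemma A.1, the law of $G_1\xi$ dominates a fixed non-zero measure for all $\xi$ in an open neighborhood $\mathcal N$ of $\xi^+$.

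For any $\xi$, the open set $O_1\xi$ meets the basin of $\xi^+$. By compactness and locally uniform convergence, there is a single $n$ such that $g_0^nO_1\xi$ meets $\mathcal N$ for every $\xi$. Hence $\mathbb P(G_{qn+1}\cdots G_1\xi\in\mathcal N)$ is positive for every $\xi$. It is lower semicontinuous in $\xi$ by Fatou's lemma, so it is bounded below. Take $k=qn+2$. □

Put
$$K'=\frac K{1-\gamma},\qquad R=1+\frac{2K'}{1-\gamma},\qquad L=(k+1)\ell+p.$$
Then $\mathbb EV(z_s)\le K'$ for all $s$, and $\mathbb E[V(z_{s+L})\mid z_s]\le\gamma V(z_s)+K'$.

Split a block of $L$ steps starting at time $s$ into $k+1$ pieces of length $\ell$ and one of length $p$. Call their Jacobians $A,G^{(1)},\dots,G^{(k)},A'$, and let $y'=(z_{s+L},h_{s+L})$. Given $(z_s,h_s)=(z,h)$ with $V(z)\le R$, we claim that

$$\mathrm{Law}\big(A,G^{(1)},\dots,G^{(k)},(A',y')\big)\ge\delta\,\alpha_h\otimes\mu^{\otimes k}\otimes\nu'_s. \tag{5}$$

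Here $\delta>0$ is a constant, $\alpha_h$ and $\nu_s'$ are probability measures, and $\nu'_s$ does not depend on $(z,h)$.

To see this, apply Assumption 1(b) to $\mathcal U^{k+1}$. Let $\alpha_h$ be the normalized law of $A$ under Lebesgue measure on $\{u\in\mathcal U:h_{s+\ell}\in\mathcal B\}$. Use Lemma B.3(a) once and Lemma B.3(b) $k$ times. The image of $\mathrm{Leb}|_{\mathcal U^{k+1}}$ under $(A,G^{(1)},\dots,G^{(k)},h_{s+(k+1)\ell})$ then dominates $c\,\alpha_h\otimes\mu^{\otimes k}\otimes\mathrm{Leb}|_{\mathcal B}$. Finally, $(A',y')$ is a function of this last state and of the second component in Assumption 1(b). This proves (5).

### B.4 Proof of Proposition 3.2

Divide the $m$ steps into $\lfloor m/L\rfloor$ blocks and a remainder. In a block that starts with $V\le R$, the right side of (5) has a density at most 1 with respect to the left side. Using an independent uniform variable, declare the block *successful* with probability equal to that density. All other blocks are unsuccessful.

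Given the past, success has probability $\delta\mathbf 1_{\{V\le R\}}$. Given the past and success, the tuple in (5) has the product law. Later blocks depend on this tuple only through $y'$. We may therefore generate all tuples, success indicators and the remainder while omitting the matrices $G^{(1)}$ of the successful blocks, and then draw those matrices independently from $\mu$. This gives (2), with $N$ the number of successes.

To bound $N$, fix $x\in[0,1]$ and put $\eta=(1-\gamma)/2$ and $\vartheta=x\delta/(K'+1)\le1$. Let $I$ indicate the success of a block, and let $V,V'$ be the values of the drift function at its start and end. The choice of $R$ gives $K'-(K'+1)\mathbf 1_{\{V\le R\}}\le\eta(V-1)$. Hence
$$\begin{aligned}\mathbb E[(1-x)^I(1+\vartheta V')\mid\text{past}]&\le1-x\delta\mathbf 1_{\{V\le R\}}+\vartheta(\gamma V+K')\\&\le1+\vartheta\big(\gamma V+\eta(V-1)\big)\\&\le(1-\eta\vartheta)(1+\vartheta V).\end{aligned}$$
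By iteration, the number $N'$ of successes in any $n$ consecutive blocks satisfies
$$\mathbb E(1-x)^{N'}\le Ce^{-cxn}, \tag{6}$$
with the convention $0^0=1$. □

## C Deferred proofs for Section 4

Write $S=r(J,\xi)$ and $\chi(\theta)=\mathbb Ee^{i\theta\cdot S}$. Appendix C.1 estimates $\chi$, Appendix C.2 compares $S$ with the other observables, and Appendix C.3 proves the theorem.

Since $|J_s|_*\le|W|_*+\sum_i|\log\phi'(a_{s,i})|$, Assumptions 1(a) and 4 give, for $1\le n\le L$,

$$\mathbb E\Big[\Big(1+\sum_{j=1}^n|J_{s+j}|_*\Big)^{2+\epsilon}V(z_{s+n})\ \Big|\ z_s,h_s\Big]\le CV(z_s). \tag{7}$$

Indeed, for each term of the sum, use Assumption 4 at its step and the drift bound at the other steps.

### C.1 The characteristic function

**Lemma C.1 (Decay).** *For fixed $\xi$, $|\chi(\theta)|\le C\exp(-cm\min(\|\theta\|^2,1))$. Consequently, for $m\ge m_0$, every unit vector $e$ and every real $y$,*
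$$\mathbb E|e\cdot S-y|\ge c\sqrt m. \tag{8}$$

*Proof.* On bounded functions of flags define $T_gf(\xi)=e^{i\theta\cdot r(g,\xi)}f(g\xi)$ and $T_\mu=\int T_g\,d\mu(g)$.

Fix a flag $\xi=[Q]$. Let $g'$ be uniform on the ball concentric with $O_1$ of half the radius. Let $\upsilon$ be independent and uniform on $[-\rho,\rho]^d$, and put $g=g'Qe^{\operatorname{diag}\upsilon}Q^\top$. For small $\rho$, uniformly in $Q$, the law of $g$ has a bounded density supported in $O_1$. Thus $\mu\ge c_1\mathrm{Law}(g)$ for a constant $c_1>0$.

Moreover, $g\xi=g'\xi$ and $r(g,\xi)=r(g',\xi)+\upsilon$. Therefore
$$\|T_\mu\|\le1-c_1+c_1\prod_i\Big|\frac{\sin\rho\theta_i}{\rho\theta_i}\Big|\le1-c\min(\|\theta\|^2,1).$$
By (2), $\chi(\theta)=\mathbb E[(T_{B_0}T_\mu T_{B_1}\cdots T_\mu T_{B_N}1)(\xi)]$. So $|\chi(\theta)|\le\mathbb E\|T_\mu\|^N$, and Proposition 3.2 gives the first claim.

For (8), take $\tau=A/\sqrt m\le1$, with the constant $A$ large enough that $|\chi(\tau e)|\le1/2$. Then use $|\chi(\tau e)|\ge1-\tau\,\mathbb E|e\cdot S-y|$. □

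In the next lemma the initial triple $w_0=(z_t,h_t,\xi)$ may have any law with $\mathbb EV(z_t)\le K'$. Future inputs depend on it only through $z_t$.

**Lemma C.2 (Expansion and forgetting).** *(a) There is $\tau_0\in(0,1]$ such that, for unit $e$ and $|\tau|\le\tau_0$,*
$$\chi(\tau e)=\exp\Big(i\tau\,\mathbb E(e\cdot S)-\tfrac{\tau^2}2\operatorname{Var}(e\cdot S)+O(m|\tau|^{2+\epsilon})\Big).$$
*Also $\operatorname{Var}(e\cdot S)\le Cm$.*

*(b) Changing the law of $w_0$ changes $\mathbb ES$ and $\operatorname{Cov}S$ by at most $C$.*

*(c) For homogeneous inputs, $\mathbb ES=m\lambda+O(1)$ and $\operatorname{Cov}S=m\Sigma+O(1)$ for fixed $\lambda$ and $\Sigma$.*

*Proof.* Let $w_j$ be the triple at the end of block $j$, with the flag transported by the Jacobians. Let $P_j$ be its transition kernel. By (5) and Lemma B.4, $P_j(w,\cdot)$ dominates a constant multiple of a probability measure independent of $w$, on $\{V\le R\}$. By Theorem A.2, all the $P_j$ contract measures of mass zero by a factor $\bar\alpha<1$, in one common weighted norm.

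Write $e\cdot S=\sum_jY_j$, with one term for each block and one for the remainder. Define
$$P_j(\tau)(w,\cdot)=\mathbb E\big[e^{i\tau Y_j}\mathbf 1_{\{w_j\in\cdot\}}\mid w_{j-1}=w\big].$$
By (7) and $|e^{ix}-1|\le2|x|^\epsilon$, the maps $\tau\mapsto P_j(\tau)$ are uniformly bounded in $C^{2,\epsilon}$ for the operator norm. Here $C^{2,\epsilon}$ means two bounded derivatives, the second being $\epsilon$-Hölder.

Write $\langle\pi\rangle$ for total mass. Starting from $\pi_0=\mathrm{Law}(w_0)$, set
$$\rho_j(\tau)=\langle\pi_{j-1}(\tau)P_j(\tau)\rangle,\qquad\pi_j(\tau)=H_j(\tau,\pi_{j-1}(\tau)),\qquad H_j(\tau,\pi)=\frac{\pi P_j(\tau)}{\langle\pi P_j(\tau)\rangle}.$$
As long as the denominators are non-zero, $\chi(\tau e)=\prod_j\rho_j(\tau)$. For the remainder only $\rho_j$ is needed.

(a) The laws $\pi_j(0)$ have bounded norms. Consider measures $\pi$ of mass one with $\|\pi-\pi_{j-1}(0)\|\le1$, and put $\alpha'=(1+\bar\alpha)/2$. Since $H_j(0,\pi)=\pi P_j$, there is a uniform $\tau_0$ such that, for $|\tau|\le\tau_0$,
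$$|\langle\pi P_j(\tau)\rangle-1|\le\tfrac12,\qquad\|\partial_\pi H_j\|\le\alpha',\qquad\|H_j(\tau,\pi_{j-1}(0))-\pi_j(0)\|\le1-\alpha'.$$
Here $\partial_\pi H_j$ acts on measures of mass zero. The maps $H_j$ are uniformly $C^{2,\epsilon}$ on this region. By induction, $\|\pi_j(\tau)-\pi_j(0)\|\le1$ for all $j$.

Now let $x_j$ denote, in turn, $\sup\|\pi_j'\|$, $\sup\|\pi_j''\|$ and the Hölder seminorm of $\pi_j''$. In each case the chain rule and the preceding bounds give $x_j\le\alpha'x_{j-1}+C$. So the $\pi_j$, and hence the $\log\rho_j$, are uniformly bounded in $C^{2,\epsilon}$. Taylor's formula for $\sum_j\log\rho_j$ proves (a).

(b) Evaluate everything at $\tau=0$. The derivatives of $\pi_j$ have mass zero, so
$$\rho_j'=\langle\pi_{j-1}P_j'\rangle,\qquad\rho_j''=\langle2\pi_{j-1}'P_j'+\pi_{j-1}P_j''\rangle,$$
$$\pi_j=\pi_{j-1}P_j,\qquad\pi_j'=\pi_{j-1}'P_j+\pi_{j-1}P_j'-\rho_j'\pi_j.$$
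Take two solutions of this recursion with bounded initial data, where $\pi_0$ is a probability measure and $\pi_0'$ has mass zero. By contraction, their $\pi_j$ differ by $O(\bar\alpha^j)$. Their $\pi_j'$ then differ by $O((j+1)\bar\alpha^j)$, and so do their $\rho_j'$ and $\rho_j''$. Summing over $j$ proves (b).

(c) In the homogeneous case, compare a solution with its own shift by one block. This shows that $\rho_j'$ and $\rho_j''$ converge geometrically. By the comparison in (b), the limits do not depend on the initial law. The remainder contributes $O(1)$. □

### C.2 Comparison of observables

**Lemma C.3 (Bounded distance).** *For fixed $\xi$, $\mathbb E\|\Lambda(J)-S\|\le C$. Every observable $Z$ of index $i$ satisfies $\mathbb E[|Z-S_i|\,\mathbf 1_{\{N\ge1\}}]\le C$.*

*Proof.* By (3), the quantities $\mathcal D_k(\xi)=\sum_{i\le k}(\Lambda_i(J)-r_i(J,\xi))$ are non-negative.

First let $\xi=[Q]$, with $Q$ Haar distributed and independent of $J$. By the singular value decomposition and Haar invariance, $\mathbb E\mathcal D_k\le-\mathbb E\log|\det Q_{[k]}|$, where $Q_{[k]}$ is the leading $k\times k$ block. This is finite. Indeed, write a standard Gaussian matrix as $\Gamma=QR$. Then $\det\Gamma_{[k]}=\det Q_{[k]}\prod_{i\le k}R_{ii}$, and both $|\det\Gamma_{[k]}|$ and $\prod_{i\le k}R_{ii}$ are products of chi variables.

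By Lemma C.2(b), $\mathbb E\mathcal D_k(\xi)\le C$ also holds for every fixed $\xi$. This proves the first claim. It also covers the observables $r_i(J,\xi')$ and $\log\|Jv\|$.

On $\{N\ge1\}$ write $J=B_NG_NA$. Let $x$ and $y$ be the unit vectors along $B_N^\top v'$ and $Av$. Then
$$0\le\log\|Jv\|-\log|\langle v',Jv\rangle|\le2|B_N|_*+\log\|G_N\|-\log|\langle x,G_Ny\rangle|.$$
Given $(N,A,B_N,v')$, the matrix $G_N$ has law $\mu$. So $\|G_N\|$ is bounded, and $\langle x,G_Ny\rangle$ has a density bounded uniformly in $x$ and $y$. The last two terms therefore have bounded expectation.

A block contributes to $B_N$ only if no later block succeeds. If $n$ full blocks follow it, this has probability at most $Ce^{-cn}$ by (6). The Cauchy–Schwarz inequality and (7) give
$$\mathbb E[|B_N|_*\mathbf 1_{\{N\ge1\}}]\le C\sum_{n\ge0}e^{-cn/2}\le C.$$
This handles $\log|\langle v',Jv\rangle|$. The backward observable follows from $|\langle v',Jv\rangle|\le\|J^\top v'\|\le\|J\|$. □

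**Lemma C.4 (Scalar smoothing).** *For every observable $Z$ of index $i$, real $y$ and $a>0$,*
$$|\mathbb P(Z\le y)-\mathbb P(S_i\le y)|\le\frac C{\sqrt m},\qquad\mathbb P(|Z-y|\le a)\le\frac{Ca}{\sqrt m}+Ce^{-cm}.$$

*Proof.* Write $G_j=e^{\zeta_j}g_j'$ as in the definition of $\mu$. Then $J=e^\Xi\tilde J$ with $\Xi=\zeta_1+\dots+\zeta_N$. Given $(N,\tilde J,v')$ with $N\ge1$, the variable $\Xi$ is a sum of $N$ independent uniform variables. Its conditional density is therefore at most $C/\sqrt N$. Also $\mathbb P(N\le cm)\le Ce^{-cm}$, by (6) with $x=1/2$ and Markov's inequality.

Every observable equals $\Xi$ plus a function of $(\tilde J,v')$. This gives the second bound. It also shows that $Z-S_i$ is a function of $(\tilde J,v')$. Hence
$$\begin{aligned}|\mathbb P(Z\le y)-\mathbb P(S_i\le y)|&\le\mathbb P(|S_i-y|\le|Z-S_i|)\\&\le Ce^{-cm}+\frac C{\sqrt m}\,\mathbb E[|Z-S_i|\mathbf 1_{\{N\ge1\}}].\end{aligned}$$
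Lemma C.3 completes the proof. □

### C.3 Proof of Theorem 4.1

Let $M_{t,m}$ and $\Sigma_{t,m}$ be the mean and covariance of $S$ for $h_0=0$ and $\xi=[I]$.

*(i)* The covariance bounds follow from (8) and Lemma C.2(a). For the gaps, put $\Delta_{t,m}=(M_{t,m})_i-(M_{t,m})_{i+1}$. Since $\Lambda_i\ge\Lambda_{i+1}$, Lemma C.3 and (8) give
$$\Delta_{t,m}\ge\mathbb E|\Lambda_i(J)-\Lambda_{i+1}(J)|-C\ge\mathbb E|S_i-S_{i+1}|-C\ge c\sqrt m-C,$$
uniformly in $t$. By Lemma C.2(b), there is then an $m_1$ such that the expected increment of $S_i-S_{i+1}$ is at least 1 over every window of length at least $m_1$, from any initial law allowed in that lemma.

For $m\ge m_1$, split the $m$ steps into windows with lengths in $[m_1,2m_1)$. The cocycle identity gives $\Delta_{t,m}\ge m/(2m_1)$. Enlarge $m_0$ accordingly.

*(ii) and (iii)* Fix a unit vector $e$. Let $\chi_0$ be the characteristic function of the Gaussian with the same mean and variance as $e\cdot S$. Lemmas C.1 and C.2(a), together with $|e^z-e^w|\le|z-w|\max(|e^z|,|e^w|)$, give
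$$|\chi(\tau e)-\chi_0(\tau)|\le Cm|\tau|^{2+\epsilon}e^{-cm\tau^2}\qquad(|\tau|\le\tau_0).$$
By Esseen's inequality, the two distribution functions differ by at most $Cm^{-\epsilon/2}$.

The variance is of order $m$. Changing the mean and variance by $O(1)$ therefore changes the Gaussian distribution function by $O(m^{-1/2})$. By Lemma C.2(b),
$$\sup_{\|e\|=1}\ \sup_y\left|\mathbb P\left(\frac{e\cdot(S-M_{t,m})}{\sqrt{e^\top\Sigma_{t,m}e}}\le y\right)-\Phi(y)\right|\le Cm^{-\epsilon/2}. \tag{9}$$
Lemma C.4 now gives (iii). Since (9) is uniform in $e$, the Cramér–Wold theorem gives (ii) for $S$. Lemma C.3 transfers it to $\Lambda(J)$.

*(iv)* By Lemma C.2(c), we may replace $(M_{t,m},\Sigma_{t,m})$ by $(m\lambda,m\Sigma)$ in (9). Part (i) gives $\Sigma\succeq cI$ and $\lambda_i-\lambda_{i+1}\ge c$.

We also have $\mathbb E\|\Lambda(J)-m\lambda\|\le C\sqrt m$. Markov's inequality and Borel–Cantelli give $\Lambda(J)/m\to\lambda$ almost surely along $m=j^3$. Between consecutive cubes, each $\Lambda_i$ changes by at most the sum of the intervening $|J_s|_*$. By (7), this sum has $L^2$ norm $O(j^2)$. It is therefore $o(j^3)$ almost surely, by Chebyshev's inequality and Borel–Cantelli. □

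### C.4 Proofs of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* (a) If $W$ is not primitive, there are $j,k$ such that, for infinitely many $m$, the entry $J_{jk}$ vanishes for all inputs. For such $m$ put
$$x=\frac{Je_k}{\|Je_k\|},\qquad y=\frac{J^\top e_j}{\|J^\top e_j\|}.$$
The pairs $(e_k,y)$ and $(x,e_j)$ are orthonormal. The $2\times2$ compression of $J$ between them is triangular, with determinant $\|Je_k\|\,\|J^\top e_j\|$. Hence
$$\log\|Je_k\|+\log\|J^\top e_j\|\le\Lambda_1(J)+\Lambda_2(J).$$
Conclusions (iii)–(iv) would give $2\lambda_1\le\lambda_1+\lambda_2$, which contradicts $\lambda_1>\lambda_2$.

(b) Take $d\ge3$, $U=\mathbf 1=(1,\dots,1)^\top$, $b=h_0=0$ and $W=I-\frac2d\mathbf 1\mathbf 1^\top$. This $W$ is dense and orthogonal. All units have the same state at all times, so $J$ is a scalar multiple of $W^m$. Its singular values all coincide, which is incompatible with Theorem 4.1(i)–(ii). □

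*Proof of Corollary 4.3.* Condition on $(x_t)$. The first of the Examples applies, with constants that do not depend on the realization. Use the second bound of Lemma C.4 with $a=\log\kappa$, absorb the exponential term, and average over $(x_t)$. □
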